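# On the Regular Variation of Ratios with General Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2011) proved that the ratio of two jointly Fréchet random variables with a common index is regularly varying exactly when a function $\gamma$ of their spectral functions is. We give a necessary and sufficient condition for pairs with any extreme value copula, and for their infinitely divisible analogues. The numerator may have any regularly varying tail of positive index, and the denominator must satisfy a negative moment condition and a growth condition. The criterion is that $\gamma$ be regularly varying up to oscillations whose frequencies are zeros of a Mellin transform determined by the margins. For Fréchet or positive stable margins with any two indices, we solve the problem with no side condition, and a different criterion appears at a critical index. We also show that, for unequal Fréchet indices, thresholding can create regular variation.

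**Keywords:** Regular variation, ratio tail index, extreme value copula, stable distribution, spectral representation, Tauberian theorem

## 1 Introduction

Power-law tails are conveniently described by regular variation. For a measurable, eventually positive function $F$, write $F\in RV_{-\beta}$ if $F(tx)/F(t)\to x^{-\beta}$ as $t\to\infty$ for every $x>0$. A nonnegative random variable belongs to $RV_{-\beta}$ if its tail function does. See Bingham et al. (1987) for the general theory.

This paper concerns the tail of a ratio $V/W$ of dependent variables, that is, of the product of $V$ and $1/W$. Products of independent factors go back to Breiman (1965). For dependent factors, sufficient conditions for regular variation were given by Maulik et al. (2002), Hazra and Maulik (2011), Kulik and Soulier (2015) and Cui and Wang (2024), among others.

The closest earlier result is Theorem 1 of Wang (2011). Let $(X,Y)$ be standard bivariate 1-Fréchet with spectral functions $f,g$, and suppose that
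$$\gamma(t)=\frac1t\int f\,\mathbf 1_{\{f>tg\}}\,d\mu$$
is positive for all $t$. Then, for each threshold $u\ge0$,
$$\frac{X\vee u}{Y\vee u}\in RV_{-\alpha}\quad\Longleftrightarrow\quad\gamma\in RV_{-\alpha}.\tag{1}$$
The proof uses a closed formula for the law of the ratio, which depends on the two margins being Fréchet with the same index.

We remove that restriction. Our pairs $(V,W)$ include all nonnegative vectors with an extreme value copula, as well as those in which one or both of the Poisson maxima are replaced by sums. There are three main results.

First, let $V\in RV_{-a}$ with $a>0$, and let $\alpha\ge1$. Suppose that $1/W$ has a moment of order above $a\alpha$, and that the upper tail of $W$ is not too light, in the sense of (A3) below. Theorem 1 shows that $V/W\in RV_{-a\alpha}$ if and only if $\gamma$ is regularly varying with index $-\alpha$ up to oscillations with frequencies in an explicit set $Z$. It also gives the exact tail asymptotics. Wang's criterion is valid for all $f,g$ precisely when $Z$ is empty.

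Second, let each of $V,W$ be Fréchet or positive stable, with indices $a$ and $b$. Theorem 2 determines, for every $\beta$, when $V/W\in RV_{-\beta}$. If $a<b$, the largest possible index is $ab/(b-a)$, and at that index the criterion is slow variation of a truncated moment.

Third, the threshold has no effect on the criterion in (1). Theorem 3 shows that for Fréchet margins with $a\ne b$ this remains true when $u\ge1$, but fails for certain arbitrarily small $u$.

The Tauberian part of the argument follows a known scheme. Jacobsen et al. (2009) used subsequential limits, zeros of a Mellin transform and log-periodic counterexamples to study inverse problems for regular variation of linear filters. We supply a reduction of the dependent ratio to an approximate filter, valid in both directions, and then analyze the resulting kernels.

Section 2 sets up the model, Section 3 contains the main results, and Section 4 gives examples. Section 5 applies the results to the quotient correlation of Zhang (2008). The reduction is proved in Section 6, and Section 7 discusses related work and the cases left open.

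## 2 Preliminaries

Let $f,g\ge0$ be measurable functions on a $\sigma$-finite measure space $(S,\mu)$, with $\int f\,d\mu=\int g\,d\mu=1$. Let $\Pi=\{(r_k,\omega_k)\}$ be a Poisson process on $(0,\infty)\times S$ with intensity $r^{-2}dr\,\mu(d\omega)$. Put
$$x_k=r_kf(\omega_k),\qquad y_k=r_kg(\omega_k),\qquad X=\sup_kx_k,\qquad Y=\sup_ky_k.$$
The nonzero $x_k$ form a Poisson process with intensity $x^{-2}dx$, and so do the nonzero $y_k$. Every standard bivariate 1-Fréchet law is the law of such a pair $(X,Y)$ (de Haan, 1984).

Let $\Theta\in(0,\infty]$ be independent of $\Pi$, with the law of $f/g$ under the probability measure $f\,d\mu$. Write
$$L(t)=\mathbb P(\Theta>t)=t\gamma(t),\qquad L(\infty)=0,$$
with the conventions $1/0=\infty$ and $1/\infty=0$.

Every law on $[1,\infty]$ occurs as the law of $\Theta$. To see this, let $\mu$ be that law plus a unit mass at $0$. Take $f(\omega)=1$ and $g(\omega)=1/\omega$ on $[1,\infty]$, and set $f(0)=0$, $g(0)=1-\mathbb E\Theta^{-1}$.

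*Margins.* Let $\phi,\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and right-continuous. The numerator is one of
$$V=\phi(X)\quad\text{(max type)},\qquad V=c+\sum_k\phi(x_k)\quad\text{(sum type)}.$$
For the sum type we require $c\ge0$ and $\int_0^1\phi(x)x^{-2}dx<\infty$. The denominator $W$ is built from $\psi$ and the $y_k$ in either of the same two ways. The two types need not agree.

Two max types give every nonnegative vector with an extreme value copula. Two sum types give infinitely divisible vectors with a homogeneous Lévy copula, in the terminology of Kallsen and Tankov (2006).

We speak of *power margins* when $\phi(x)=x^{1/a}$, $\psi(y)=y^{1/b}$ with $a,b>0$, and the additive constants are zero. Then $V$ is $a$-Fréchet for the max type, and positive $a$-stable (with $a<1$) for the sum type. The same holds for $W$ with index $b$.

Let $W_y$ be the value of $W$ after a point $y\ge0$ is added to the $y_k$. Thus $W_y=W\vee\psi(y)$ or $W_y=W+\psi(y)$, and $W_0=W$. Put $\eta(v)=\sup\{y\ge0:W_y<v\}$, with $\sup\emptyset=0$. By right-continuity,
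$$W_y<v\iff y<\eta(v),\qquad y\ge0.\tag{2}$$

*Potter bounds.* We use two forms of Theorem 1.5.6 in Bingham et al. (1987). The letter $C$ denotes constants that may change from line to line.

Let $F\ge0$ be bounded and nonincreasing, with $F=O(G)$ for some $G\in RV_{-\beta}$, $\beta\ge0$. For $\delta>0$ and all large $T$,
$$F(Tv)\le C(1+v^{-\beta-\delta})G(T),\qquad v>0.\tag{3}$$
For $v\ge1$ this follows from monotonicity. For $t_0\le Tv\le T$, with $t_0$ large, it is Potter's bound. For $Tv\le t_0$, use $1/G(T)\le T^{\beta+\delta}\le(t_0/v)^{\beta+\delta}$.

In the same way, if $\phi\in RV_{1/a}$ and $0<\delta<1/a$, then for all large $T$,
$$\phi(Tz)\le C\,(z^{1/a-\delta}\vee z^{1/a+\delta})\,\phi(T),\qquad z\ge1/T.\tag{4}$$

*Profiles.* Suppose that $\gamma=O(R)$ with $R\in RV_{-\alpha}$, and let $T_n\to\infty$. Apply Helly's theorem to the nonincreasing functions $v\mapsto L(T_nv)/(T_nR(T_n))$. Along a subsequence,
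$$\frac{\gamma(T_ne^\xi)}{R(T_ne^\xi)}\longrightarrow h(\xi)\qquad\text{for every }\xi\in\mathbb R.\tag{5}$$
The limit $h$ is bounded, and $e^{(1-\alpha)\xi}h(\xi)$ is nonincreasing. We call $h$ a *profile* of $\gamma/R$.

**Definition 1.** Let $Z\subset\mathbb R$ be closed and symmetric, with $0\notin Z$. We write $\gamma\in RV_{-\alpha}(Z)$ if there is $R\in RV_{-\alpha}$ such that $\gamma=O(R)$ and, for every profile $h$ of $\gamma/R$, the distributional Fourier transform of $h-1$ is supported in $Z$. We call $R$ a *trend* of $\gamma$.

If $Z=\emptyset$, every profile equals $1$ almost everywhere, and hence everywhere by monotonicity. This means that $\gamma\sim R$. Therefore $RV_{-\alpha}(\emptyset)$ is ordinary regular variation.

## 3 Ratios with General Margins

We first reduce the tail of $V/W$ to the contribution of a single Poisson point. Define
$$I(t)=\int_1^\infty\mathbb P\big(\phi(x)>tW_{x/\Theta}\big)\,\frac{dx}{x^2}.$$
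This function is nonincreasing and bounded by $1$.

**Proposition 1.** *Suppose that $\phi(x)\to\infty$, and that $\mathbb EW^{-\rho}<\infty$ for some $\rho>\beta\ge0$. Then $V/W\in RV_{-\beta}$ if and only if $I\in RV_{-\beta}$. In that case $\mathbb P(V/W>t)\sim I(t)$.*

The proof is in Section 6.

Now fix $\alpha\ge1$ and consider the following conditions on the margins.

- **(A1)** $\phi\in RV_{1/a}$ for some $a>0$.
- **(A2)** $\mathbb EW^{-\rho}<\infty$ for some $\rho>a\alpha$.
- **(A3)** $\liminf_{y\to\infty}y^{-1/b}\psi(y)>0$ for some $b>0$ with $b(\alpha-1)<a\alpha$.

Condition (A1) amounts to $V\in RV_{-a}$, as Proposition 1 shows with $W\equiv1$. Condition (A2) holds whenever $W$ is bounded away from zero. Given (A1), condition (A3) holds for every $\alpha$ if $\psi=\phi$.

Under these conditions, define
$$M(s)=\frac{s-1}{s}\int_0^\infty y^{s-2}\,\mathbb EW_y^{-as}\,dy\quad(\operatorname{Re}s>1),\qquad M(1)=\mathbb EW^{-a}.\tag{6}$$
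If $\alpha>1$, then (A2) and (A3) make the integral absolutely convergent and analytic in a strip around $\operatorname{Re}s=\alpha$. Put
$$Z=\{\tau\in\mathbb R:M(\alpha+i\tau)=0\}\quad\text{if }\alpha>1,\qquad Z=\emptyset\quad\text{if }\alpha=1.$$
The set $Z$ is closed, discrete and symmetric, and it omits $0$. Neither $M$ nor $Z$ depends on $f,g$. Write $\phi^\leftarrow(t)=\inf\{x:\phi(x)\ge t\}$.

**Theorem 1.** *Let $\alpha\ge1$ and assume (A1)–(A3). Then*
$$V/W\in RV_{-a\alpha}\quad\Longleftrightarrow\quad\gamma\in RV_{-\alpha}(Z).$$
*In that case, for any trend $R$ of $\gamma$,*
$$\mathbb P(V/W>t)\sim M(\alpha)\,R(\phi^\leftarrow(t)).\tag{7}$$
*If $Z=\emptyset$, the criterion is $\gamma\in RV_{-\alpha}$, and one may take $R=\gamma$. If $Z\ne\emptyset$, there are $f,g$ for which $V/W\in RV_{-a\alpha}$ although $\gamma$ is not regularly varying.*

The proof uses two lemmas. Write $\eta_z=\eta(z^{1/a})$, and define a measure $m$ on $\mathbb R$ by
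$$\int F\,dm=\int_0^\infty\mathbb E\Big[\Big(\frac{\eta_z}z\Big)^{\alpha-1}F\Big(\log\frac{\eta_z}z\Big);\ \eta_z>0\Big]\frac{dz}{z^2}.$$
For $\operatorname{Re}s>1$, relation (2) gives $\eta_z^{s-1}=(s-1)\int_0^\infty y^{s-2}\mathbf 1_{\{W_y^a<z\}}dy$. If $\alpha>1$ and $\operatorname{Re}s$ is near $\alpha$, integrating first in $z$ yields
$$\int e^{(s-\alpha)\xi}\,m(d\xi)=\int_0^\infty\mathbb E\big[\eta_z^{s-1};\ \eta_z>0\big]\frac{dz}{z^{s+1}}=M(s).\tag{8}$$
For $s=\alpha=1$, (8) follows directly from (2). In all cases $m$ has total mass $M(\alpha)\in(0,\infty)$.

**Lemma 1.** *Assume (A1)–(A3), $\gamma=O(R)$ with $R\in RV_{-\alpha}$, and (5). Then, for almost every $\xi$,*
$$\frac{I(\phi(T_ne^\xi))}{R(T_ne^\xi)}\longrightarrow(h*m)(\xi).$$

*Proof.* Put $T=T_ne^\xi$ and $\eta_{z,T}=\eta(\phi(Tz)/\phi(T))$. By (2), the independence of $\Theta$ and the substitution $x=Tz$,
$$\frac{I(\phi(T))}{R(T)}=\int_{1/T}^\infty\mathbb E\,\frac{L(Tz/\eta_{z,T})}{TR(T)}\,\frac{dz}{z^2}.\tag{9}$$

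We first find the pointwise limit. By (5),
$$\frac{L(Tv)}{TR(T)}\to v^{1-\alpha}h(\xi+\log v).$$
These functions are monotone in $v$, so at continuity points of the limit we may replace $v$ on the left by any sequence tending to $v$. The set $D$ of discontinuities of $h$ is countable. Hence $m(\xi-D)=0$ for almost every $\xi$, and we fix such a $\xi$.

Outside a $dz\otimes\mathbb P$-null set, $W\ne z^{1/a}$ and the monotone function $\eta$ is continuous at $z^{1/a}$. Where $W>z^{1/a}$, the integrand in (9) is eventually zero. Where $W<z^{1/a}$, we have $\eta_{z,T}\to\eta_z>0$. Thus the integrand converges almost everywhere to the one defining $(h*m)(\xi)$.

It remains to dominate it. Since $W_y\ge W\vee\psi(y)$, condition (A3) gives $\eta(v)\le C(1+v^b)\mathbf 1_{\{W<v\}}$. Let $\nu=\alpha-1+\delta$. By (3) and (4), the integrand, including the factor $z^{-2}$, is at most
$$Cz^{-2-\nu}\,\mathbf 1_{\{W<Cz^{1/a-\delta}\}}\quad(z\le1),\qquad Cz^{-2}\big(1+z^{\nu(b/a+b\delta-1)}\big)\quad(z>1).$$
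The first bound has expectation $O(z^{-2-\nu+\rho(1/a-\delta)})$. For small $\delta$ this is integrable at $0$, because $\rho/a>\alpha$. The second is integrable at infinity for small $\delta$, because $(\alpha-1)(b/a-1)<1$. Dominated convergence completes the proof. ∎

**Lemma 2.** *Assume (A1)–(A3), and let $h$ be a profile. Then $h*m=M(\alpha)$ almost everywhere if and only if the Fourier transform of $h-1$ is supported in $Z$.*

*Proof.* Put $k=h-1$. The first condition reads $k*m=0$.

If $\alpha=1$, then $k$ is bounded and monotone. Letting $\xi\to\pm\infty$ in $(k*m)(\xi)=0$ gives $k(\pm\infty)=0$, so $k=0$. The converse is immediate.

Let $\alpha>1$. By (8), $m$ has exponential moments. Hence $\widehat m(\tau)=M(\alpha+i\tau)$ is smooth with bounded derivatives, and $\widehat{k*m}=\widehat m\,\widehat k$ as tempered distributions. If this product is zero, then $\widehat k$ vanishes off $Z$.

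Conversely, suppose that $\widehat k$ is supported in $Z$, and let $\tau\in Z$. Choose a Schwartz function $\chi$ such that $\widehat\chi=1$ near $\tau$ and the support of $\widehat\chi$ meets $Z$ only at $\tau$. The transform of $k*\chi$ is supported at one point, so $k*\chi$ is a polynomial times a character. Since $k*\chi$ is bounded, the polynomial is constant. Thus $\widehat k$ is a multiple of $\delta_\tau$ near $\tau$, and $\widehat m\,\widehat k$ vanishes there. This holds for every $\tau\in Z$, so $k*m=0$. ∎

*Proof of Theorem 1.* Suppose that $V/W\in RV_{-a\alpha}$. By Proposition 1, the function $R(T)=I(\phi(T))/M(\alpha)$ belongs to $RV_{-\alpha}$. Choose $v_0$ with $\mathbb P(W_1<v_0)>0$, and choose $z_0>v_0^a$. For large $T$ we have $\phi(x)\ge v_0\phi(T)$ whenever $x\ge z_0T$. Restricting to the event $\{\Theta>x,\ W_1<v_0\}$ gives
$$I(\phi(T))\ge\mathbb P(W_1<v_0)\int_{z_0T}^{2z_0T}L(x)\frac{dx}{x^2}\ge\mathbb P(W_1<v_0)\,\gamma(2z_0T).$$
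Hence $\gamma=O(R)$. By Lemma 1, every profile satisfies $h*m=M(\alpha)$ almost everywhere. Lemma 2 gives $\gamma\in RV_{-\alpha}(Z)$.

Conversely, let $\gamma\in RV_{-\alpha}(Z)$ with trend $R$. By the two lemmas, every sequence $T_n\to\infty$ has a subsequence along which
$$I(\phi(T_ne^\xi))/R(T_n)\to M(\alpha)e^{-\alpha\xi}$$
for almost every $\xi$. Monotonicity in $\xi$ extends this to $\xi=0$. Thus $I(\phi(T))\sim M(\alpha)R(T)$.

For $T=\phi^\leftarrow(t)$ and $\varepsilon\in(0,1)$ we have $\phi((1-\varepsilon)T)\le t\le\phi((1+\varepsilon)T)$. Letting $t\to\infty$ and then $\varepsilon\to0$ shows that $I(t)\sim M(\alpha)R(\phi^\leftarrow(t))$. This function belongs to $RV_{-a\alpha}$, and Proposition 1 gives (7).

Finally, suppose that $\tau\in Z$, so that $\alpha>1$. For small $\varepsilon>0$,
$$L(t)=t^{1-\alpha}\big(1+\varepsilon\sin(\tau\log t)\big),\qquad t\ge1,\tag{10}$$
is the tail of a law on $[1,\infty)$, and so it arises from some $f,g$. The corresponding $\gamma$ is not regularly varying. However, the profiles of $\gamma(t)/t^{-\alpha}$ are translates of $1+\varepsilon\sin(\tau\xi)$, so $\gamma\in RV_{-\alpha}(Z)$. ∎

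For power margins we can treat every index, including those excluded by (A3). Put $\beta_*=\infty$ if $a\ge b$. If $a<b$, put
$$\beta_*=\frac{ab}{b-a},\qquad\theta=\frac a{b-a},\qquad U(T)=\theta\int_0^Tv^\theta\gamma(v)\,dv=\mathbb E(\Theta\wedge T)^\theta.$$
We also write $p=a/b$ and $w=w(s)=1+(p-1)s$.

**Theorem 2.** *For power margins, $V/W\in RV_{-\beta}$ if and only if one of the following holds:*

*(i) $a\le\beta<\beta_*$ and $\gamma\in RV_{-\beta/a}$;*

*(ii) $\beta=\beta_*<\infty$ and $U$ is slowly varying.*

*In case (i), $\mathbb P(V/W>t)\sim M(\beta/a)\,\gamma(t^a)$, where*
$$M(s)=\begin{cases}p\,\Gamma(w),&W\text{ Fréchet},\\[2mm] p\,\Gamma(w)\,\dfrac{\Gamma(1+b(s-1))}{\Gamma(1+as)\,\Gamma(1-b)^{w}},&W\text{ stable}.\end{cases}\tag{11}$$
*In case (ii), $\mathbb P(V/W>t)\sim t^{-\beta_*}U(t^a)$.*

*Proof.* All negative moments of $W$ are finite, so Proposition 1 applies to every $\beta\ge0$.

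*Step 1: indices $a\le\beta<\beta_*$.* Let $\alpha=\beta/a$. Conditions (A1)–(A3) hold, and $\operatorname{Re}w>0$ on the line $\operatorname{Re}s=\alpha$. If $W$ is Fréchet, splitting the integral (6) at $y=Y$ gives
$$M(s)=\frac{s-1}s\Big(\frac1{s-1}+\frac1w\Big)\mathbb EY^{-w}=\frac pw\,\mathbb EY^{-w}=p\,\Gamma(w).\tag{12}$$
If $W$ is stable, a beta integral gives
$$\int_0^\infty y^{s-2}(W+y^{1/b})^{-as}\,dy=b\,W^{-bw}\,\frac{\Gamma(b(s-1))\Gamma(bw)}{\Gamma(as)}.$$
From $\mathbb Ee^{-\lambda W}=\exp(-\Gamma(1-b)\lambda^b)$ we get
$$\mathbb EW^{-bw}=\frac{\Gamma(w)}{b\,\Gamma(bw)\,\Gamma(1-b)^w}.$$
These identities give (11). At $s=1$, both expressions in (11) equal $\mathbb EW^{-a}$. The gamma function has no zeros, so $Z=\emptyset$, and Theorem 1 settles this range.

*Step 2: the possible indices.* Extending the integral defining $I$ to $(0,\infty)$ adds at most
$$\int_0^1\mathbb P(W<x^{1/a}/t)\,x^{-2}dx=O(t^{-\rho})$$
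for every $\rho>a$. With $T=t^a$, we obtain
$$I(t)=\frac1T\,\mathbb EK(T/\Theta)+O(t^{-\rho}),\qquad K(v)=\int_0^\infty\mathbb P(W_{vz}<z^{1/a})\frac{dz}{z^2}.$$
The function $K$ is nonincreasing, with $K(0+)=K(0)=\mathbb EW^{-a}$. Hence $I(t)=O(t^{-a})$, which excludes $\beta<a$.

From now on let $a<b$. For $v>0$, the substitution $z=v^\theta\zeta$ gives
$$v^\theta K(v)=\int_1^\infty\mathbb P\big(W<v^{\theta/a}d(\zeta)\big)\frac{d\zeta}{\zeta^2},$$
where $d(\zeta)=\zeta^{1/a}$ if $W$ is of max type, and $d(\zeta)=\zeta^{1/a}-\zeta^{1/b}$ otherwise. Thus $v^\theta K(v)$ is nondecreasing with limit $1$. It follows that $K(v)$ lies between two positive multiples of $1\wedge v^{-\theta}$.

Consequently, $J(T)=T^\theta\,\mathbb EK(T/\Theta)$ lies between two positive multiples of $U(T)$. Since $U$ is positive and nondecreasing,
$$I(t)\sim t^{-\beta_*}J(t^a),$$
and $\beta>\beta_*$ is excluded.

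*Step 3: the index $\beta_*$.* We must show that $J$ is slowly varying if and only if $U$ is, and that then $J\sim U$. We compare both properties with
$$T^\theta L(T)=o(U(T)).\tag{13}$$

If $U$ is slowly varying, (13) follows from $U(T)-U(T/2)\ge(1-2^{-\theta})T^\theta L(T)$.

Suppose instead that $J$ is slowly varying. The function $2^\theta K(2v)-K(v)$ is nonnegative. It also exceeds some $c_0>0$ on an interval $[0,v_0)$ with $v_0\le1$. Therefore
$$c_0T^\theta L(T/v_0)\le J(2T)-J(T)=o(U(T))=o(U(T/v_0)),$$
which again gives (13).

Conversely, assume (13). Then
$$\log\frac{U(2T)}{U(T)}=\theta\int_T^{2T}\frac{v^\theta L(v)}{U(v)}\frac{dv}v\to0,$$
so the monotone function $U$ is slowly varying. For $B\ge1$, split the expectations defining $J$ and $U$ according to whether $\Theta\le T/B$. This gives
$$|J(T)-U(T)|\le\big(1-B^\theta K(B)\big)U(T)+CT^\theta L(T/B).$$
The last term is $o(U(T))$ by (13). Letting $B\to\infty$ proves that $J\sim U$. ∎

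We turn to thresholds. Write $V(u)=V\vee u$ and $W(u)=W\vee u$. The case $a=b=1$ of Theorem 2 and of part (i) below is Wang's theorem (1).

**Theorem 3.** *Let $V=X^{1/a}$, $W=Y^{1/b}$ and $u>0$.*

*(i) If $a=b$ or $u\ge1$, then Theorem 2 holds for $V(u)/W(u)$, with*
$$M(s)=p\int_0^Ax^{w-1}e^{-x}\,dx,\qquad A=u^{-b}.\tag{14}$$

*(ii) Let $a\ne b$ and $a<\beta<\beta_*$. There are arbitrarily small $u>0$ for which some $f,g$ give $V(u)/W(u)\in RV_{-\beta}$, while $V/W$ is not regularly varying with any index.*

Complex zeros of the incomplete gamma function are a classical subject; see Kölbig (1972) and the references there. We prove the facts about them that we need.

*Proof.* For $t\ge1$, the inequality $V(u)>tW(u)$ is equivalent to $V>tW(u)$. We may therefore take $\phi(x)=x^{1/a}$ and $\psi(y)=y^{1/b}\vee u$. Steps 2 and 3 above apply with $W(u)$ in place of $W$. In (12), $Y$ is replaced by $Y\vee u^b$, and this gives (14) because $1/Y$ is standard exponential. It remains to study the zeros of (14) at $w=\sigma+i\tau$ with $\sigma>0$.

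(i) If $a=b$, then $w\equiv1$ and $M$ is a positive constant. Suppose that $A\le1$. Integration by parts and the substitution $x=Ae^{-v}$ give
$$wA^{-w}\int_0^Ax^{w-1}e^{-x}dx=e^{-A}+\int_0^\infty e^{-i\tau v}H(v)\,dv,\qquad H(v)=e^{-\sigma v}Ae^{-v}e^{-Ae^{-v}}.$$
The function $H$ is strictly decreasing, because $xe^{-x}$ increases on $[0,1]$. For any positive, integrable and strictly decreasing $H$, pairing consecutive half-periods shows that
$$\int_0^\infty H(v)\sin(\tau v)\,dv\ne0,\qquad\tau\ne0.\tag{15}$$
Hence $Z=\emptyset$.

(ii) Let $\alpha=\beta/a$ and $\sigma=w(\alpha)>0$. Since $p\ne1$, the map $s\mapsto w$ sends the line $\operatorname{Re}s=\alpha$ onto the line $\operatorname{Re}w=\sigma$. Take $w=\sigma+i\tau$ and $A=\tau/\lambda$, with $\lambda\in[1/2,1]$. Then
$$\int_A^\infty x^{w-1}e^{-x}dx=A^{w-1}e^{-A}Q,\qquad Q=\int_0^\infty(1+v/A)^{w-1}e^{-v}dv.$$
By dominated convergence, $Q\to(1-i\lambda)^{-1}$ as $\tau\to\infty$, uniformly in $\lambda$. The principal value of $\log Q$ is thus continuous and bounded for large $\tau$. Put
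$$F(\lambda,\tau)=\log\Gamma(w)-(w-1)\log A+A-\log Q.$$
The integral in (14) vanishes whenever $F\in2\pi i\mathbb Z$. By Stirling's formula, uniformly in $\lambda$,
$$\operatorname{Re}F=\tau\Big(\frac1\lambda-\frac\pi2\Big)+O(\log\tau),\qquad\operatorname{Im}F=\tau(\log\lambda-1)+O(1).$$

Consider the rectangle $[1/2,1]\times[2n,8n]$ for a large integer $n$. The function $\operatorname{Re}F$ is positive on the side $\lambda=1/2$ and negative on the side $\lambda=1$. The function $\operatorname{Im}F+2\pi n$ is positive on the side $\tau=2n$ and negative on the side $\tau=8n$. By the Poincaré–Miranda theorem, two continuous functions with these signs have a common zero in the rectangle.

Thus $Z\ne\emptyset$ for some $A\ge2n$, that is, for some $u\le(2n)^{-1/b}$. For this $u$, choose $f,g$ as in (10). Then $V(u)/W(u)\in RV_{-\beta}$ by Theorem 1.

On the other hand, $\gamma$ is not regularly varying. If $a<b$, then $U(T)$ is of exact order $T^{\theta+1-\alpha}$ with $\theta+1-\alpha>0$, so $U$ is not slowly varying. By Theorem 2, $V/W$ is not regularly varying. ∎

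The results extend to several numerators. Let $V_1,\dots,V_d$ be built from $\Pi$ and spectral functions $f_1,\dots,f_d$. Each may be of either type, with $\phi(x)=x^{1/a}$ and $c=0$. For $\mathbf z\in(0,\infty)^d$, let $\gamma_{\mathbf z}$ be defined as $\gamma$, with $f$ replaced by $f_{\mathbf z}=\max_if_i/z_i^a$.

Recall that a nonnegative vector $\mathbf R$ is multivariate regularly varying with index $\beta>0$ if $\max_iR_i\in RV_{-\beta}$ and $\mathbb P(\mathbf R\not\le t\mathbf z)/\mathbb P(\mathbf R\not\le t\mathbf 1)$ converges for every $\mathbf z\in(0,\infty)^d$.

**Corollary 1.** *Let $\alpha\ge1$, and assume (A2), (A3) and $Z=\emptyset$. Then $(V_1,\dots,V_d)/W$ is multivariate regularly varying with index $a\alpha$ if and only if $\gamma_{\mathbf 1}\in RV_{-\alpha}$ and $\gamma_{\mathbf z}(t)/\gamma_{\mathbf 1}(t)$ converges for every $\mathbf z$. The two families of limits coincide.*

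*Proof.* If all the $V_i$ are of max type, then $\max_iV_i/z_i$ is the max-type variable built from $f_{\mathbf z}$. Otherwise $a<1$, and $\max_iV_i/z_i$ lies between the max-type and sum-type variables built from $f_{\mathbf z}$. Section 6 proves Proposition 1 for all such intermediate variables, so Theorem 1 applies after normalizing $f_{\mathbf z}$. It gives
$$\mathbb P\big(\max_iV_i/z_i>tW\big)\sim M(\alpha)\,\gamma_{\mathbf z}(t^a)$$
as soon as either side belongs to $RV_{-a\alpha}$. Under either condition of the corollary, the limits are positive and finite by monotonicity in $\mathbf z$. One side therefore belongs to $RV_{-a\alpha}$ for every $\mathbf z$, and the result follows. ∎

## 4 Examples

**Example 1 (The logistic model).** For the logistic model with parameter $\alpha\in(1,\infty)$, Wang (2011) computed $L(t)=(1+t^\alpha)^{1/\alpha-1}$, so that $\gamma(t)\sim t^{-\alpha}$. With Fréchet margins of indices $a$ and $b$, Theorem 2 gives
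$$\mathbb P(V/W>t)\sim\begin{cases}p\,\Gamma(1+(p-1)\alpha)\,t^{-a\alpha},&a\alpha<\beta_*,\\ a\theta\,t^{-\beta_*}\log t,&a\alpha=\beta_*,\\ \mathbb E\Theta^\theta\;t^{-\beta_*},&a\alpha>\beta_*.\end{cases}$$
When $a<b$, the ratio tail index stops responding to the dependence parameter once $\alpha\ge b/(b-a)$.

**Example 2 (Light spectral tails).** Suppose that $\gamma$ decays exponentially or vanishes eventually. For power margins with $a\ge b$, the ratio is not regularly varying. For $a<b$, it belongs to $RV_{-\beta_*}$, because $U$ has a finite positive limit.

**Example 3 (Pareto margins).** Let $(V,W)$ have an extreme value copula and standard Pareto margins. Then $\phi(x)=\psi(x)=1/(1-e^{-1/x})$, and (A1)–(A3) hold for every $\alpha\ge1$ with $a=b=1$. Substituting $z=1/(1-e^{-x})$ in (8) gives
$$M(s)=\int_0^\infty\Big(\frac{1-e^{-x}}x\Big)^{s-1}e^{-2x}\,dx.$$
The function $\ell(x)=\log\big(x/(1-e^{-x})\big)$ increases from $0$ to $\infty$. Moreover,
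$$e^{2x}\ell'(x)=e^x\cdot\frac{e^x-1-x}{x^2}\cdot\frac x{1-e^{-x}}$$
is strictly increasing. In the variable $v=\ell(x)$, therefore, $M(\alpha+i\tau)=\int_0^\infty e^{-i\tau v}H(v)\,dv$ with $H$ positive and strictly decreasing. By (15), $Z=\emptyset$.

Thus, for $\alpha\ge1$, we have $V/W\in RV_{-\alpha}$ if and only if $\gamma\in RV_{-\alpha}$, and then $\mathbb P(V/W>t)\sim M(\alpha)\gamma(t)$. For instance, the mixed model with parameter $1$ has $\gamma(t)\sim2t^{-2}$ (Wang, 2011). Since $M(2)=\log(3/2)$, its ratio tail on the Pareto scale is asymptotic to $2\log(3/2)\,t^{-2}$.

## 5 The Quotient Correlation

Let $(V_i,W_i)$, $i\le n$, be independent copies of $(V,W)$, and put $R_n^+=\max_iV_i/W_i$ and $R_n^-=\max_iW_i/V_i$. The quotient correlation of Zhang (2008) is
$$q_n=\frac{R_n^++R_n^--2}{R_n^+R_n^--1}.$$
Wang (2011) found its limit for dependent 1-Fréchet variables. Combined with Theorem 2, his argument covers all power margins. By symmetry we may take $a\le b$. Let $\gamma_+=\gamma$, and let $\gamma_-$ be the same function with $f$ and $g$ exchanged.

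**Corollary 2.** *Consider power margins with $a\le b$, and suppose that $\gamma_\pm\in RV_{-\alpha_\pm}$. Then $V/W$ and $W/V$ are regularly varying, with indices*
$$\beta_+=\min(a\alpha_+,\beta_*),\qquad\beta_-=b\alpha_-.$$
*Choose $\kappa_n^\pm$ with $n\mathbb P(V/W>\kappa_n^+)\to1$ and $n\mathbb P(W/V>\kappa_n^-)\to1$. If $\kappa_n/\kappa_n^\pm\to c_\pm\in[0,\infty)$, then*
$$\kappa_nq_n\Rightarrow\frac{c_+}{\zeta_+}+\frac{c_-}{\zeta_-},$$
*where $\zeta_\pm$ are independent standard $\beta_\pm$-Fréchet variables.*

*Proof.* We have $\alpha_\pm\ge1$, since $\gamma_\pm(t)\le1/t$. If $a\alpha_+\ge\beta_*$, then $v^\theta\gamma(v)$ varies regularly with exponent at most $-1$, so $U$ is slowly varying by Karamata's theorem. The two indices now follow from Theorem 2.

The two ratios cannot both exceed $1$. Hence, for $t_\pm>0$ and large $n$,
$$\mathbb P(R_n^+\le\kappa_n^+t_+,\ R_n^-\le\kappa_n^-t_-)=\big[1-\mathbb P(V/W>\kappa_n^+t_+)-\mathbb P(W/V>\kappa_n^-t_-)\big]^n.$$
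This tends to $\exp(-t_+^{-\beta_+}-t_-^{-\beta_-})$. Since $R_n^\pm\to\infty$ in probability, $q_n=(1/R_n^++1/R_n^-)(1+o_{\mathbb P}(1))$, and the claim follows. ∎

## 6 Proof of Proposition 1

We use two facts about a Poisson process $\Pi$ with $\sigma$-finite intensity $\Lambda$ (Last and Penrose, 2018, Theorems 4.1 and 20.4).

- *The Mecke formula.* For measurable $F\ge0$, we have $\mathbb E\sum_{\pi\in\Pi}F(\pi,\Pi)=\int\mathbb EF(\pi,\Pi+\delta_\pi)\,\Lambda(d\pi)$.
- *The Harris inequality.* Two square-integrable functions of $\Pi$ that both increase when points are added have nonnegative covariance.

Put $\Sigma_x=c+\sum_k\phi(x_k)\mathbf 1_{\{x_k<x\}}$ for the sum type, and $\Sigma_x=0$ for the max type. The supremum $X$ is attained at exactly one point, so $V=\phi(X)+\Sigma_X$. We use only the inequalities
$$\phi(X)\le V\le\phi(X)+\Sigma_X,$$
so the proof also covers the intermediate variables in Corollary 1.

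For the sum type and $\phi(x)\ge1$, every cumulant of $(\Sigma_x-c)/\phi(x)$ is nonnegative and at most
$$\int_0^\infty\Big(1\wedge\frac{\phi(v)}{\phi(x)}\Big)\frac{dv}{v^2}.$$
This is finite, and it tends to $0$ as $x\to\infty$ by dominated convergence. Thus $\Sigma_x$ has all moments, and for each integer $n\ge1$,
$$\Delta_n(x_0):=\sup_{x>x_0}\mathbb E\big(\Sigma_x/\phi(x)\big)^n\longrightarrow0\qquad\text{as }x_0\to\infty.\tag{16}$$

Fix $x_0\ge1$ with $\phi(x_0)\ge1$, and write $P(t)=\mathbb P(V>tW)$. Apply the Mecke formula to the point attaining $X$. Under the substitution $x=rf(\omega)$, the intensity becomes $x^{-2}dx\,f\,d\mu$, and the second coordinate of the added point is $xg/f$. For $\iota\in\{0,1\}$, we get
$$\mathbb P\big(X>x_0,\ \phi(X)+\iota\Sigma_X>tW\big)=\int_{x_0}^\infty\mathbb P\big(X<x,\ \phi(x)+\iota\Sigma_x>tW_{x/\Theta}\big)\frac{dx}{x^2}.\tag{17}$$

*Lower bound.* Take $\iota=0$. Given $\Theta$, both events on the right of (17) are decreasing in $\Pi$, and $\mathbb P(X<x)\ge e^{-1/x_0}$. The part of $I(t)$ coming from $[1,x_0]$ is at most $\mathbb P(W<\phi(x_0)/t)=O(t^{-\rho})$. The Harris inequality therefore gives
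$$P(t)\ge e^{-1/x_0}I(t)-O(t^{-\rho}).\tag{18}$$

*Upper bound.* On $\{X\le x_0\}$ we have $V\le\phi(x_0)+\Sigma_{x_0}$. This bound is increasing in $\Pi$, while $W^{-\rho}$ is decreasing. By Markov's inequality, and the Harris inequality applied to truncations,
$$\mathbb P(X\le x_0,\ V>tW)\le t^{-\rho}\,\mathbb E\big(\phi(x_0)+\Sigma_{x_0}\big)^\rho\,\mathbb EW^{-\rho}=O(t^{-\rho}).$$

On $\{X>x_0\}$, use (17) with $\iota=1$ and drop the event $\{X<x\}$. Let $\varepsilon\in(0,1)$. The event $\{\Sigma_x\le\varepsilon\phi(x)\}$ contributes at most $I(t/(1+\varepsilon))$.

For $j\ge1$, consider the event $\{j\varepsilon\phi(x)<\Sigma_x\le(j+1)\varepsilon\phi(x)\}$. On it, $\phi(x)+\Sigma_x\le3j\phi(x)$. Its contribution to the integrand is thus at most
$$\mathbb P\big(\Sigma_x>j\varepsilon\phi(x),\ 3j\phi(x)>tW_{x/\Theta}\big)\le\frac{\Delta_n(x_0)}{(j\varepsilon)^n}\,\mathbb P\big(3j\phi(x)>tW_{x/\Theta}\big).$$
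Here we used the Harris inequality for an increasing and a decreasing event, followed by Markov's inequality. Altogether,
$$P(t)\le I\Big(\frac t{1+\varepsilon}\Big)+\frac{\Delta_n(x_0)}{\varepsilon^n}\sum_{j\ge1}j^{-n}I\Big(\frac t{3j}\Big)+O(t^{-\rho}).$$

Suppose that $I=O(G)$ for some $G\in RV_{-\beta}$. By (3), $I(t/(3j))\le Cj^{\beta+1}G(t)$ for all $j\ge1$ and all large $t$, with $C$ independent of $x_0$. Also $t^{-\rho}=o(G(t))$. Choose $n>\beta+2$, let $t\to\infty$, and then let $x_0\to\infty$. By (16),
$$P(t)\le I\big(t/(1+\varepsilon)\big)+o(G(t)).\tag{19}$$

*Conclusion.* If $I\in RV_{-\beta}$, take $G=I$. Letting $x_0\to\infty$ in (18) and $\varepsilon\to0$ in (19) gives $P\sim I$.

If $P\in RV_{-\beta}$, then (18) gives $\limsup I(t)/P(t)\le1$, so we may take $G=P$. Applying (19) at $(1+\varepsilon)t$ gives $\liminf I(t)/P(t)\ge(1+\varepsilon)^{-\beta}$. Again $P\sim I$. ∎

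## 7 Discussion

*Regular variation of products.* Question 1 of Wang (2011) asks for conditions under which multiplication by a dependent factor makes a regularly varying tail strictly lighter while keeping it regularly varying. Theorem 1 gives an answer within the present class. Under (A1)–(A3) with $\alpha>1$, the product of $V\in RV_{-a}$ and $1/W$ has index $a\alpha>a$ exactly when $\gamma\in RV_{-\alpha}(Z)$.

The proof of Lemma 1 shows that this tail comes from outcomes in which $V$ is large and $W$ stays of order one. Given that $V$ is large, such outcomes have vanishing probability, so a conditional limit law does not record their rate. In contrast, case (ii) of Theorem 2 with $\mathbb E\Theta^{\theta+\varepsilon}<\infty$ is a statement of Breiman type, in the spirit of Maulik et al. (2002).

*Stable vectors.* If $V$ and $W$ are jointly stable with the same index, then $V-tW$ is strictly stable. In that special case, $\mathbb P(V>tW)$ can also be computed from the formula for the positivity parameter of a stable law (Zolotarev, 1986). This route is unavailable for unequal indices or mixed types.

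*Remaining cases.* For general margins, Theorem 1 requires (A2) and the strict inequality in (A3). Theorem 2 shows that the criterion changes when that inequality becomes an equality. At the critical index with general margins, we have only the integral criterion of Proposition 1.

**Question 1.** Let $\phi\in RV_{1/a}$ and $\psi\in RV_{1/b}$ with $a<b$, and let $W$ be bounded away from zero. Is there a criterion for $V/W\in RV_{-\beta_*}$ as explicit as the one in Theorem 2(ii)?
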